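# The Time Step Threshold of Infinite Switch Simulated Tempering and the Role of Adaptive Weight Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Infinite switch simulated tempering (ISST) is run with an unadjusted Langevin integrator, but its temperature weights are chosen by an argument that assumes exact dynamics. We ask whether these two choices are compatible in large systems. We answer this for $N$ non-interacting particles in any smooth nonconstant periodic potential, integrated by BAOAB with fixed friction and a small step $h$. With the reciprocal partition function as weight, the temperature histogram is flat in the limit $N\to\infty$, $h\to0$ if and only if $Nh^2\to0$. We compute the limiting histogram when $Nh^2$ converges, and show that it collapses onto finitely many temperatures when $Nh^2\to\infty$. Fixed points of the adaptive weight learning scheme are not subject to this threshold. They exist for every $N$, and they give the intended energy distribution up to an error $O(h^{3/2}+(Nh)^{-1/2})$. When $h\to0$ and $Nh^3\to\infty$, they differ from the exact weights by an explicit factor that is exponential in $Nh^2$. We also prove the collapse in the ordered phase of the continuous Curie–Weiss model at zero field.

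## 1. Introduction

Many methods for sampling in high dimensions rely on a flat histogram. Simulated tempering [1] aims to spend equal time at every temperature in a range, and the Wang–Landau method [2] does the same for energies. Martinsson, Lu, Leimkuhler and Vanden-Eijnden [3] studied simulated tempering with infinitely frequent switches (see also [4, 5]). Their method, ISST, is Langevin dynamics in the averaged potential

$$\bar V(q)=-\log\int_J\omega(\beta)e^{-\beta V(q)}\,\mu(d\beta),\qquad J=[\beta_{\min},\beta_{\max}]\subset(0,\infty).\tag{1}$$

Here $\mu$ is the uniform probability measure on $J$, or a quadrature rule for it. The masses and the physical temperature are set to one.

Ref. [3] argues that the weight $\omega$ should be the reciprocal of the partition function $Z(\beta)=\int e^{-\beta V}dq$. It gives a scheme that learns this weight on the fly, and it integrates the dynamics by BAOAB [6] without a Metropolis test. This suggests a question: *if $Z$ were known exactly, should one use it?*

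The following heuristic gives reason for doubt. The force in (1) is the physical force multiplied by an energy-dependent reciprocal temperature. When $\omega=1/Z$ and the system is large, this is the temperature at which the current energy is typical. A whole interval of energies is therefore in neutral equilibrium, and nothing opposes a small systematic heating by the integrator.

We make this precise for $N$ non-interacting particles in a smooth periodic potential, which are coupled only through (1). At a single temperature their bias per particle is $O(h^2)$ for every $N$. Under ISST, with fixed friction and small $h$, we find the following.

- **Exact weights require $h\ll N^{-1/2}$.** If $Nh^2\to\lambda$, the temperature histogram converges to a multiple of $e^{-\lambda\Phi(\beta)}$ with an explicit $\Phi$. If $h\to0$ and $Nh^2\to\infty$, it collapses onto a finite set.
- **No such potential is exempt.** The function $\Phi$ is nonconstant for every nonconstant potential, every friction and every temperature range.
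- **Learned weights avoid the collapse.** Every fixed point of the learning scheme gives the intended energy distribution up to $O(\sqrt h)$, uniformly over $N\ge h^{-2}$. When $h\to0$ and $Nh^3\to\infty$, these fixed points are $Z^{-1}e^{Nh^2\Phi}$ to leading exponential order.

The bias of Langevin splittings in fixed dimension is described by Talay–Tubaro expansions [7, 6, 8], and our $\Phi'$ is a form of the known second order coefficient for BAOAB. In high dimension, the closest results we know are upper bounds. Monmarché and Schuh [9] bound the bias of a second order scheme for mean-field systems, assuming a possibly defective logarithmic Sobolev inequality and derivative bounds uniform in $N$. Chen, Cheng, Niles-Weed and Weare [10] give conditions under which low-dimensional marginals are much less biased than the full law.

Here the mean-field limit has a continuum of equilibria, and we determine how the integrator redistributes mass among them. The threshold $N^{-1/2}$ lies well below the scale $N^{-1/4}$ of Hamiltonian Monte Carlo on product targets [11]. Time step and thermostat artifacts have been studied numerically in [12, 13]. Convergence results for weight learning, such as [14, 15], assume a sampler with the exact invariant law.

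Sec. 2 states the results, and Sec. 3 treats a single particle. Sec. 4 proves a local equilibrium estimate that is uniform in $N$ and in the weights, and derives a balance identity from it. Sec. 5 applies the identity to exact and learned weights. Sec. 6 returns to two examples of [3], and Sec. 7 concludes.

## 2. Foundations of Time-Discrete ISST

### 2.1 The Model and the Scheme

Let $u$ be a smooth nonconstant function on $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, and let $V(q)=\sum_{i=1}^Nu(q^i)$. Weights $\omega$ are positive and continuous. Fix a friction $\gamma>0$ and put $a=e^{-\gamma h}$. After merging consecutive half kicks, BAOAB reads

$$\begin{aligned}q_n&=Q_n+\tfrac h2P_n,&\tilde P_{n+1}&=P_n-h\nabla\bar V(q_n),\\ Q_{n+1}&=q_n+\tfrac h2\tilde P_{n+1},& P_{n+1}&=a\tilde P_{n+1}+\sqrt{1-a^2}\,\xi_{n+1},\end{aligned}\tag{2}$$

where the $\xi_n$ are independent standard Gaussian vectors. The $q_n$ are the sampled positions. For small $h$ the chain $(Q_n,P_n)$ has a unique invariant law (Sec. 4.1). Probabilities and expectations refer to the stationary chain, and $\|\cdot\|$ is the $L^2$ norm of a random variable.

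Let $\beta_c$ be a random variable whose law, given the chain, is proportional to $\omega(\beta)e^{-\beta V(q_0)}\mu(d\beta)$. Its unconditional law is the *temperature histogram*. It equals $\omega z_\omega\,\mu$, where

$$z_\omega(\beta)=\mathbb E\left[\frac{e^{-\beta V(q_0)}}{\int\omega(\beta')e^{-\beta'V(q_0)}\mu(d\beta')}\right]$$

is the long-time limit of the partition function estimator of [3]. Normalized reweighted averages at $\beta$ converge to $\mathbb E[\,\cdot\mid\beta_c=\beta]$.

The learning scheme of [3] computes the force at step $n$ with a weight $\omega_n$, normalized by $\int\omega_n\,d\mu=1$. It is updated by

$$y_n(\beta)=\frac{e^{-\beta V(q_n)}}{\int\omega_n(\beta')e^{-\beta'V(q_n)}\mu(d\beta')},\qquad z_n=\frac1n\sum_{j=1}^ny_j,\qquad\omega_{n+1}\propto\Big(1-\frac h\tau\Big)\omega_n+\frac h\tau\,\frac1{z_n},\tag{3}$$

with $h\le\tau<\infty$. Our normalization of $\mu$ only amounts to a change of $\tau$. We call $\omega$ a *fixed point* if $\omega z_\omega\equiv1$. For the exact dynamics this condition says that $\omega\propto1/Z$.

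### 2.2 Main Results

For $s\in\mathbb R$, let $\pi_s\propto e^{-su(q)-|p|^2/2}$ be the one-particle Gibbs measure. Put $U(s)=\pi_s(u)$ and $v(s)=-U'(s)=\operatorname{Var}_{\pi_s}(u)>0$. Let

$$L_s=p\cdot\nabla_q-s\nabla u\cdot\nabla_p+\gamma(\Delta_p-p\cdot\nabla_p),$$

and let $\phi_s$ solve $-L_s\phi_s=u-U(s)$ with $\pi_s(\phi_s)=0$. Define

$$c(s)=\frac s{24}\,\pi_s\big(\nabla^3u:\nabla_p^3\phi_s\big),\qquad\Phi(\beta)=\int_{\beta_{\min}}^\beta c(s)\,ds,\tag{4}$$

where the colon denotes full contraction. The constants $h_0$ and $C$ in the next two theorems depend only on $u$, $\gamma$, $J$ and any indicated subscript.

**Theorem 1 (exact weights).** *Let $\mu$ be uniform and $\omega=1/Z$.*

*(a) The function $c$ is real analytic and $c'(0)>0$. In particular, it has finitely many zeros in $J$.*

*(b) If $N\to\infty$ and $Nh^2\to\lambda\in[0,\infty)$, then $\beta_c$ converges in law to the density on $J$ proportional to $e^{-\lambda\Phi}$, and $\|V(q_0)/N-U(\beta_c)\|\to0$.*

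*(c) Let $K$ be a compact subset of the interior of $J$ on which $c\neq0$. For all $N$ and $h\le h_0$,*

$$\mathbb P(\beta_c\in K)\le C_K\Big(h^2+\frac1{Nh^2}\Big).$$

Thus, as $N\to\infty$ and $h\to0$, the histogram converges weakly to the flat one exactly when $Nh^2\to0$.

**Theorem 2 (learned weights).** *Let $N\ge1$, $h\le h_0$ and $\eta^2=h^3+(Nh)^{-1}$. Let $\mu$ be any probability measure on $J$, and let $U_\#\mu$ be its image under $U$.*

*(a) For every weight $\omega$ and every smooth $g$ on $\mathbb T^d$,*

$$\Big\|\frac1N\sum_ig(q_0^i)-\pi_{\beta_c}(g)\Big\|\le C_g\,\eta.$$

*Fixed points exist. At each of them $\beta_c$ has law $\mu$, so the law of $V(q_0)/N$ is within $C\eta$ of $U_\#\mu$ in the Wasserstein distance $\mathcal W_2$.*

*(b) If $\mu$ is uniform, every fixed point satisfies*

$$\min_{t\in\mathbb R}\int_J\Big|\frac1N\log(\omega Z)-h^2\Phi-t\Big|\,d\mu\le C\eta^2.$$

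*(c) Let $\mu$ have finite support, and run (2)–(3) from any initial state and positive weights. With the gains $t_n=n^{-1}\int z_n^{-1}d\mu$, almost surely*

$$\limsup_{n\to\infty}\ \mathcal W_2\Big(\frac{\sum_{j\le n}t_j\,\delta_{V(q_j)/N}}{\sum_{j\le n}t_j},\ U_\#\mu\Big)\le C\eta.$$

For $h\le1$ we have $\eta^2\le2h$ whenever $Nh^2\ge1$, which is the regime where exact weights fail. Also, $\eta^2=o(h^2)$ when $h\to0$ and $Nh^3\to\infty$.

## 3. The Bias of a Single Particle

### 3.1 The Poisson Equation

Let $\mathcal S$ be the class of smooth functions $f_s(q,p)$ of $(s,q,p)$ whose derivatives of every order grow at most polynomially in $p$, locally uniformly in $s$. Members of $\mathcal S$ may depend on $h\le1$, provided these bounds do not.

**Lemma 3.** *If $f\in\mathcal S$, then the solution of $-L_sg_s=f_s-\pi_s(f_s)$ with $\pi_s(g_s)=0$ belongs to $\mathcal S$. Moreover, $s\mapsto\phi_s$ is analytic in a polynomially weighted supremum norm.*

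For fixed $s$, the first assertion is due to Talay and Kopec; see [8, Theorem 2.2]. We also need the dependence on $s$.

*Proof.* Let $\mathcal B_r$ be the space of continuous functions with finite norm $\sup|f|/(1+|p|)^r$. We use the standard fact that $e^{tL_s}\to\pi_s$ exponentially in the operator norm of $\mathcal B_r$, for each $s$ and each even $r\ge2$ [16, 8].

For $y\in\mathbb R^{2d}$, choose a smooth path $\rho_t$, linear in $y$, with $(\rho_0,\dot\rho_0)=y$ and $(\rho_1,\dot\rho_1)=0$. Subtract $(\rho_t,\dot\rho_t)$ from the Langevin process started at $x+y$. The result starts at $x$, has the same value at time 1, and is driven by the force $-s\nabla u(\cdot+\rho_t)-\gamma\dot\rho_t-\ddot\rho_t$. Girsanov's theorem gives

$$e^{L_s}f(x+y)=\mathbb E\big[f(X_1^x)\,\mathcal G(s,x,y)\big],$$

where $X^x$ is the force-free process and $\mathcal G$ is the Girsanov density of this force. As an $L^2$-valued function, $\mathcal G$ is entire in $s$ and smooth in $y$, with bounds uniform in $x$. Hence $e^{L_s}$ and all its spatial derivatives are bounded operators on $\mathcal B_r$, analytic in $s$.

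The operator $I-e^{L_s}+\pi_s$ is invertible, so its inverse is analytic too. The solution is

$$g_s=f^*_s+e^{L_s}(I-e^{L_s}+\pi_s)^{-1}f^*_s,\qquad f^*_s=\int_0^1e^{tL_s}(f_s-\pi_s(f_s))\,dt.$$

Differentiating the stochastic flow shows that $f^*\in\mathcal S$, and therefore $g\in\mathcal S$. When $f=u$, Girsanov's formula also shows that $f^*_s$ is analytic in $s$. ∎

### 3.2 The Energy Shift

Let $\Psi_s$ be the one-particle map $(Q_n,P_n)\mapsto(Q_{n+1},\tilde P_{n+1})$ for the force $-s\nabla u$. Let $\mathsf K$ be the transition operator of the last update in (2). One step of the scheme is $T_sf=(\mathsf Kf)\circ\Psi_s$.

A Taylor expansion about the midpoint $q_n$ shows that $\Psi_s$ changes the energy $su+|p|^2/2$ by $\mathcal E=h^3w_s+h^4r_s$, where $r\in\mathcal S$ and

$$w_s=\frac s{24}\nabla^3u[p,p,p]-\frac{s^2}4\nabla^2u[p,\nabla u].$$

Since $\Psi_s$ preserves volume, $\pi_s(e^{-\mathcal E}T_sf)=\pi_s(\mathsf Kf)=\pi_s(f)$. We also have $|\mathcal E|\le C(1+|p|)$, so for $f\in\mathcal S$,

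$$\pi_s(T_sf-f)=h^3\pi_s(w_sf)+O(h^4).\tag{5}$$

As in [7, 8], expand $T_s=I+hL_s+\cdots$ and solve a Poisson equation at each order. By Lemma 3 this gives $\varphi_s=\phi_s+h\phi_s^1+h^2\phi_s^2$, with coefficients in $\mathcal S$, such that

$$\frac{T_s\varphi_s-\varphi_s}h=-u\big(q+\tfrac h2p\big)+U(s)+hc_1(s)+h^2c_2(s)+h^3r_s\tag{6}$$

for another $r\in\mathcal S$. Integrate against $\pi_s$ and use (5). This yields $c_1=0$ and $c_2=\pi_s(w_s\phi_s)+\frac18\pi_s(\Delta u)$.

For $g=g(q)$, the adjoint of $L_s$ in $L^2(\pi_s)$ sends $g$ to $-p\cdot\nabla g$. Hence

$$\pi_s(\phi_s\,p\cdot\nabla g)=\pi_s\big((u-U(s))\,g\big).\tag{7}$$

Now write

$$w_s=\frac s{24}\big(\nabla^3u[p,p,p]-3p\cdot\nabla\Delta u\big)+\frac s8\,p\cdot\nabla\big(\Delta u-s|\nabla u|^2\big).$$

By (7) and integration by parts, the second term contributes $-\frac s8\pi_s(|\nabla u|^2)=-\frac18\pi_s(\Delta u)$ to $\pi_s(w_s\phi_s)$. The first term is a Hermite polynomial of degree three in $p$. Gaussian integration by parts therefore gives

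$$c_2(s)=\frac s{24}\pi_s\big(\phi_s\,(\nabla^3u[p,p,p]-3p\cdot\nabla\Delta u)\big)=c(s).\tag{8}$$

In particular, (6) shows that BAOAB at a single temperature has mean potential energy $U(s)+h^2c(s)+O(h^3)$ per particle.

We will need two more identities:

$$\pi_s(\nabla u\cdot\nabla_p\phi_s)=v(s),\qquad\pi_s(\nabla u\cdot\nabla_p\partial_s\phi_s)=\tfrac12v'(s).\tag{9}$$

The first is (7) with $g=u$. For the second, differentiate the first in $s$, then use (7) with $g=\frac12(u-U)^2$ and the relation $\pi_s((u-U)^3)=-v'$.

### 3.3 Nonvanishing of the Shift

*Proof of Theorem 1(a).* Analyticity follows from (8) and Lemma 3. At $s=0$, the position at time $t$ is $q+\alpha_tp$ plus an independent centered Gaussian, where $\alpha_t=(1-e^{-\gamma t})/\gamma$. When $p$ is standard Gaussian, the total displacement has variance $2(t-\alpha_t)/\gamma$ in each coordinate. Insert $u=\sum_k\hat u_ke^{ik\cdot q}$ into $\phi_0=\int_0^\infty e^{tL_0}(u-\hat u_0)\,dt$. Then (4) gives

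$$c'(0)=\frac1{24}\sum_{k\ne0}|\hat u_k|^2|k|^6\int_0^\infty\alpha_t^3\,e^{-|k|^2(t-\alpha_t)/\gamma}\,dt>0.\qquad∎$$

For example, $u=-\cos q$ and $\gamma=1$ give $c'(0)=(3-e)/24$.

## 4. Local Equilibrium for Arbitrary Weights

Angle brackets denote averages over the $N$ particles, and $\langle f\rangle_n=\langle f(Q_n,P_n)\rangle$. In this section $\bar V=NF(\langle u(q)\rangle)$, where $F$ is smooth and $B=F'$ satisfies

$$|B|\le R,\qquad-RN\le B'\le0\tag{10}$$

on the range of $u$. Constants depend on $u$, $\gamma$, $R$ and the test functions, but not on $N$, $h$ or $F$. Put $m_n=\langle u(q_n)\rangle$ and $b_n=B(m_n)$, so that the force on a particle is $-b_n\nabla u$.

For ISST,

$$b_0=\mathbb E[\beta_c\mid q_0],\qquad B'(m_0)=-N\operatorname{Var}(\beta_c\mid q_0).\tag{11}$$

Thus (10) holds for all $\mu$ and $\omega$, with $R$ depending only on $J$. Learned weights come with no useful Lipschitz bound on $B$, and we use the sign of $B'$ in its place.

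From now on, $O(r)$ denotes a random variable whose $L^2$ norm is at most $Cr$.

### 4.1 Entropy Production

Since the force is bounded, $|P|^2$ is a Lyapunov function for (2). By (10), $\nabla^2\bar V\le CI$. For small $h$ and fixed $Q_1$, the lifted map

$$P_1\mapsto Q_2=Q_1+hP_1-\tfrac{h^2}2\nabla\bar V\big(Q_1+\tfrac h2P_1\big)$$

therefore has a symmetric Jacobian matrix bounded below by $\frac h2I$. It is a bi-Lipschitz diffeomorphism of $\mathbb R^{dN}$. Consequently the two-step kernel has a positive, continuous and uniformly bounded density. The chain thus has a unique invariant law, and that law has a bounded density.

Define

$$W=\tfrac12\,\mathbb E\big\langle|\tilde P_1|^2-|P_0|^2\big\rangle,\qquad\epsilon^2=\frac{2W}{1-a^2},\qquad\delta=\epsilon+h^2+N^{-1/2}.$$

The quantity $W$ is the mean shadow work [17] per particle and step. We use it to control the distance from local equilibrium, in the spirit of the entropy method of [18].

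**Lemma 4.** *We have $W\ge0$. There are standard Gaussian vectors $Y$ and $\tilde Y$, each independent of $Q_1$, such that $\mathbb E\langle|P_1-Y|^2\rangle\le\epsilon^2$ and $\mathbb E\langle|\tilde P_1-\tilde Y|^2\rangle\le\epsilon^2$.*

*Proof.* Consider the conditional laws of $P_1$ and $\tilde P_1$ given $Q_1$. Let $H$ and $\tilde H$ be their mean relative entropies with respect to the standard Gaussian. The map $(Q_0,P_0)\mapsto(Q_1,\tilde P_1)$ is a volume-preserving bijection. By stationarity, $(Q_1,\tilde P_1)$ and $(Q_1,P_1)$ therefore have the same finite differential entropy. Hence $\tilde H-H=NW$.

The Gaussian logarithmic Sobolev inequality gives $H\le a^2\tilde H$, so $H\le\tilde H\le N\epsilon^2/2$. Talagrand's inequality [19] bounds the squared $\mathcal W_2$ distance to the standard Gaussian by twice the relative entropy. Apply it conditionally on $Q_1$. ∎

We next deal with the unbounded momenta. Iterating (2) shows that $P_n^i$ and $\tilde P_{n+1}^i$ are within a constant of standard Gaussian vectors that are independent over $i$. Call a random variable *tame* if its modulus is at most a constant times one plus a fixed finite sum of empirical moments of $P_n,\tilde P_n,Y,\tilde Y$. Products of tame variables are tame. All Taylor remainders below are powers of $h$ times tame variables.

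An empirical moment $S$ of independent Gaussians satisfies $S\le\mathbb ES+1+(S-\mathbb ES)^2$, and the last term has $L^4$ norm at most $C/N$. By Hölder's inequality,

$$\|XX'\|\le C\|X\|+C/N\qquad\text{for tame }X,X'.\tag{12}$$

For $f\in\mathcal S$, the Cauchy–Schwarz inequality and (12) give $\langle f(Q_1,P_1)-f(Q_1,Y)\rangle=O(\epsilon+1/N)$. Let $\bar f(q)$ be the Gaussian average of $f$ in $p$. The conditional variance of $\langle f(Q_1,Y)\rangle$ given $Q_1$ is at most $C/N$, and the same argument applies to $\tilde P_1$. Therefore

$$\langle f(Q_n,P_n)\rangle=\langle\bar f(Q_n)\rangle+O(\delta),\qquad\langle f(Q_n,\tilde P_n)\rangle=\langle\bar f(Q_n)\rangle+O(\delta).\tag{13}$$

### 4.2 Equilibration of the Positions

**Lemma 5.** *For small $h$, every $f\in\mathcal S$ and every compact interval $I$,*

$$\sup_{s\in I}\big|\langle f_s\rangle_0-\pi_{b_0}(f_s)\big|=O(\delta),\qquad\frac1N\,\mathbb E|B'(m_0)|\le\frac{C\delta^2}h.\tag{14}$$

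*Proof. Step 1: a discrete virial identity.* For smooth $g$ on $\mathbb T^d$, write $g_n=\langle g(q_n)\rangle$ and $\hat g_n=\langle g(Q_n)\rangle$. We have $q_n=Q_n+\frac h2P_n$ and $q_{n-1}=Q_n-\frac h2\tilde P_n$. Expanding about $Q_n$ and using (13) gives

$$|g_n-\hat g_n|+|g_{n-1}-\hat g_n|=O(h\delta+h^2),\qquad g_n-g_{n-1}=O(h\delta).\tag{15}$$

The same expansion gives

$$g_n-2\hat g_n+g_{n-1}=M_n^g+\tfrac{h^2}4\langle\Delta g(Q_n)\rangle+O(h^2\delta),\qquad M_n^g=\sigma\langle\nabla g(Q_n)\cdot\xi_n\rangle,\tag{16}$$

where $\sigma=\frac h2\sqrt{1-a^2}$ is of order $h^{3/2}$. Here the cubic terms are odd in the momentum, so they are $O(h^3\delta)$, and the remainder is $O(h^4)$.

Next define

$$j^g(q,p)=g(q)-g(q+\tfrac h2p)+\tfrac h2p\cdot\nabla g(q+\tfrac h2p)=\tfrac{h^2}8\nabla^2g[p,p]+\tfrac{h^3}{24}\nabla^3g[p,p,p]+h^4r,$$

with $r\in\mathcal S$. Then, exactly,

$$\begin{aligned}\hat g_0-g_0&=\langle j^g(Q_0,P_0)\rangle-\tfrac h2\langle P_0\cdot\nabla g(q_0)\rangle,\\ \hat g_1-g_0&=\langle j^g(Q_1,-\tilde P_1)\rangle+\tfrac h2\langle\tilde P_1\cdot\nabla g(q_0)\rangle.\end{aligned}\tag{17}$$

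Add (16) for $n=0,1$ to twice the sum of the two lines of (17). Using (13) and (15), we obtain

$$g_1-2g_0+g_{-1}=h^2G^g+M_0^g+M_1^g+O(h^2\delta),\qquad G^g=\big\langle(\Delta g-b_0\nabla u\cdot\nabla g)(q_0)\big\rangle.$$

Let $\chi$ be a Lipschitz function of the positions and put $\chi_n=\chi(q_n)$. Multiply the last equation by $\chi_0$, and use stationarity and $\mathbb E[\chi_0M_1^g]=0$. This gives

$$h^2\,\mathbb E[\chi_0G^g]+\mathbb E[\chi_0M_0^g]+\mathbb E[(\chi_1-\chi_0)(g_1-g_0)]=O(h^2\delta\|\chi_0\|).\tag{18}$$

The noise enters $q_0$ as $\sigma\xi_0$, so Gaussian integration by parts gives

$$\mathbb E[\chi_0M_0^g]=\frac{\sigma^2}N\,\mathbb E\sum_i\nabla g(Q_0^i)\cdot\nabla_i\chi(q_0).\tag{19}$$

Suppose that $\chi$ is a fixed Lipschitz function of finitely many averages of smooth functions. Then $|\nabla_i\chi|\le C/N$, and $\chi_1-\chi_0=O(h\delta)$ by (15). In this case

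$$|\mathbb E[\chi_0G^g]|\le C\delta\|\chi_0\|+C\delta^2.\tag{20}$$

*Step 2: the mean square force is rarely small.* Put $A=\langle|\nabla u(q)|^2\rangle$ and $D=\langle\Delta u(q)\rangle$. Let $\bar A>0$ be the Lebesgue mean of $|\nabla u|^2$, and solve $\Delta g=\bar A-|\nabla u|^2$. For a small constant $A_*>0$,

$$G^g\ge\bar A-A_0-C\sqrt{A_0}\ge\bar A/2\qquad\text{whenever }A_0\le2A_*.$$

With $\chi=(2A_*-A)_+$, (20) gives $\mathbb E\chi_0\le C\delta(\mathbb E\chi_0)^{1/2}+C\delta^2$. Hence $\mathbb P(A_0\le A_*)\le C\delta^2$.

*Step 3: $b_0$ is close to the configurational reciprocal temperature $D_0/A_0$.* In (18), take $g=u$ and $\chi=D-B(\langle u\rangle)A$, so that $\chi_0=G^u$. Since $B$ is nonincreasing,

$$(\chi_1-\chi_0)(m_1-m_0)\ge\big[D_1-D_0-b_0(A_1-A_0)\big](m_1-m_0).$$

By (15), the mean of the right side is at least $-Ch^2\delta^2$.

Put $\kappa=|B'(m_0)|/N\le R$. Then (19) reads

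$$\mathbb E[\chi_0M_0^u]=\sigma^2\,\mathbb E\big[\kappa A_0\langle\nabla u(Q_0)\cdot\nabla u(q_0)\rangle\big]+O(\sigma^2/N).$$

The average in angle brackets is at least $A_0-Ch\langle|P_0|\rangle$. For small $h$, the bounded factor multiplying $\kappa$ is therefore at least $A_*^2/2$, outside an event of probability at most $C\delta^2$. So (18) yields

$$h^2\|G^u\|^2+\tfrac12A_*^2\sigma^2\,\mathbb E\kappa\le Ch^2\delta\|G^u\|+Ch^2\delta^2.$$

This proves $G^u=O(\delta)$ and the second claim in (14). Together with Step 2, it also shows that $\hat b=D/\max(A,A_*)$ satisfies $\hat b_0-b_0=O(\delta)$.

*Step 4: general observables.* Apply (20) with $\chi=\langle\Delta g\rangle-\hat b\,\langle\nabla u\cdot\nabla g\rangle$. Since $\chi_0=G^g+O(\delta)$, we get $\|\chi_0\|^2\le C\delta\|\chi_0\|+C\delta^2$, and hence $G^g=O(\delta)$. Only a fixed number $r$ of derivatives of $g$ were used. By linearity, $\|G^g\|\le C\delta\|g\|_{C^r}$.

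For smooth $f=f(q)$, solve the elliptic equation $\Delta g_s-s\nabla u\cdot\nabla g_s=f-\pi_s(f)$, smoothly in $s$. Then

$$|\langle f(q_0)\rangle-\pi_{b_0}(f)|\le\sup_{|s|\le R}|G^{g_s}|\le|G^{g_{-R}}|+\int_{-R}^R|G^{\partial_sg_s}|\,ds=O(\delta).$$

With (13) and (15), this gives the first claim in (14) for each fixed $s$. The supremum over $I$ is bounded in the same way, by integrating the estimate for $\partial_sf_s$. ∎

Fix a smooth, bounded, nonincreasing function $\vartheta$ on $\mathbb R$ that equals $U^{-1}$ on $U([-R-1,R+1])$. Put $\theta_n=\vartheta(m_n)$. By (14) and (15),

$$\theta_0-b_0=O(\delta),\qquad\theta_1-\theta_0=O(h\delta).\tag{21}$$

Moreover, $m_n=U(\theta_n)$ whenever $|\theta_n|<R+1$.

### 4.3 Closing the Estimate

**Lemma 6.** *For $h\le h_0$ we have $\epsilon^2\le C(h^2\delta+h\delta^2)$. Consequently $\delta\le C(h^2+N^{-1/2})$.*

*Proof.* By (2), $W=-\frac h2\mathbb E[b_0\langle(P_0+\tilde P_1)\cdot\nabla u(q_0)\rangle]$. Put $j=j^u$ and $f(q,p)=p\cdot\nabla u(q+\frac h2p)$. The second line of (17), together with the first line at time 1, gives

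$$W=-\mathbb E[b_0(m_1-m_0)]-\mathbb E\big[b_0\langle j(Q_1,P_1)-j(Q_1,-\tilde P_1)\rangle\big]+\tfrac h2\mathbb E\big[b_0(\langle f\rangle_1-\langle f\rangle_0)\big].$$

Since $F$ is concave, the first term is at most $-\mathbb E[F(m_1)-F(m_0)]=0$.

In the second term, average over $\xi_1$. The function $\mathsf Kj(q,p)-j(q,-p)$ is $h^3$ times a member of $\mathcal S$ with zero Gaussian average in $p$. By (13), this term is $O(h^3\delta)$.

For the third term, note that (5) and (14) imply $\langle T_{b_0}g-g\rangle_0=O(h\delta)$ for every $g\in\mathcal S$. After conditioning on $(Q_0,P_0)$, replacing the factor $b_0$ by $\theta_0$ therefore changes the expectation by $O(h\delta^2)$. Write $f=f^0+hf^1$, with $f^0=p\cdot\nabla u(q)$ and $f^1\in\mathcal S$. By the same bound, $hf^1$ contributes $O(h^2\delta)$ to the expectation. Finally, stationarity, (13) and (21) give

$$\mathbb E\big[\theta_0(\langle f^0\rangle_1-\langle f^0\rangle_0)\big]=-\mathbb E\big[(\theta_1-\theta_0)\langle f^0\rangle_1\big]=O(h\delta^2).$$

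Altogether $W\le C(h^3\delta+h^2\delta^2)$, which is the first claim. Insert it into $\delta^2\le3(\epsilon^2+h^4+N^{-1})$ and take $h_0$ small to obtain the second. ∎

### 4.4 A Balance Identity for the Temperature

Write $\theta=\theta_0$ and $b=b_0$.

**Proposition 7.** *Let $h\le h_0$, and let $\psi$ be smooth with compact support in $(-R-1,R+1)$. Then*

$$\mathbb E\big[\psi(\theta)\{v(\theta)(b-\theta)-h^2c(\theta)\}\big]=\mathcal I(\psi)+\mathcal R(\psi),\tag{22}$$

*where, with $C$ independent of $\psi$,*

$$|\mathcal I(\psi)|\le C\|\psi\|_{C^1}\delta^2,\qquad|\mathcal R(\psi)|\le Ch^3\|\psi(\theta)\|+C(h+\delta)\|\psi(\theta)(b-\theta)\|.$$

*If $\psi$ is fixed and $N\to\infty$ with $Nh^2$ bounded, then*

$$N\mathcal I(\psi)=-\mathbb E\Big[\psi'(\theta)+\psi(\theta)\frac{v'(\theta)}{2v(\theta)}\Big]+o(1).\tag{23}$$

*Proof.* Let $\varphi_s$ be the function in (6). Stationarity of $\psi(\theta_n)\langle\varphi_{\theta_n}\rangle_n$ gives

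$$0=\mathbb E\big[\psi(\theta)\langle T_b\varphi_\theta-\varphi_\theta\rangle_0\big]+\mathbb E\int_{\theta_0}^{\theta_1}\big\langle\partial_s(\psi(s)\varphi_s)\big\rangle_1\,ds.$$

Where $\psi(\theta)\ne0$ we have $m_0=U(\theta)$. There, (6) and (8) give $\langle T_\theta\varphi_\theta-\varphi_\theta\rangle_0=h^3c(\theta)+O(h^4)$. By (9), (14) and (21),

$$\langle T_b\varphi_\theta-T_\theta\varphi_\theta\rangle_0=-h(b-\theta)\big(\langle\nabla u\cdot\nabla_p\phi_\theta\rangle_0+O(h)\big)=-h(b-\theta)\big(v(\theta)+O(h+\delta)\big).$$

These two error terms make up $\mathcal R$, and the Cauchy–Schwarz inequality gives the stated bound.

By stationarity, the integral of a deterministic function of $s$ from $\theta_0$ to $\theta_1$ has mean zero. We may therefore center the integrand, and (22) holds with

$$\mathcal I(\psi)=\frac1h\,\mathbb E\int_{\theta_0}^{\theta_1}\langle\ell_s\rangle_1\,ds,\qquad\ell_s=\partial_s(\psi\varphi_s)-\pi_s\big(\partial_s(\psi\varphi_s)\big).$$

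By (14) and (21), the supremum of $|\langle\ell_s\rangle_1|$ over the range of integration is $\|\psi\|_{C^1}O(\delta)$. The range has length $O(h\delta)$. This proves the bound on $\mathcal I$.

Now let $Nh^2$ be bounded. Lemma 6 gives $\delta\le CN^{-1/2}$ and $\epsilon\le CN^{-3/4}$. Write $\simeq$ for equality up to $o(N^{-1/2})$ in $L^2$. Put $\hat m=\langle u(Q_1)\rangle$ and $\hat\theta=\vartheta(\hat m)$. By (15), $\theta_0\simeq\hat\theta\simeq\theta_1$. Expanding about $Q_1$ gives

$$\frac{m_1-m_0}h\simeq\tfrac12\langle\nabla u(Q_1)\cdot(P_1+\tilde P_1)\rangle\simeq\langle\nabla u(Q_1)\cdot P_1\rangle\simeq\langle\nabla u(Q_1)\cdot Y\rangle,$$

where the middle step costs $O(h\delta+\sqrt{h/N})$. By (12), it follows that $(\theta_1-\theta_0)/h\simeq\vartheta'(\hat m)\langle\nabla u(Q_1)\cdot Y\rangle$.

Let $\ell^0$ be defined like $\ell$, with $\phi$ in place of $\varphi$. Uniformly for $s$ between $\theta_0$ and $\theta_1$,

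$$\langle\ell_s\rangle_1\simeq\langle\ell^0_s\rangle_1\simeq\langle\ell^0_{\hat\theta}(Q_1,Y)\rangle.$$

The first step holds because $(\ell_s-\ell_s^0)/h$ lies in $\mathcal S$ and has zero $\pi_s$-mean. The second follows from (12).

Both factors in $\mathcal I$ are $O(N^{-1/2})$, so these replacements change $\mathcal I$ by $o(1/N)$. Since $Y$ is independent of $Q_1$, Gaussian integration by parts gives

$$N\mathcal I(\psi)=\mathbb E\big[\vartheta'(\hat m)\big\langle(\nabla u\cdot\nabla_p\ell^0_{\hat\theta})(Q_1,Y)\big\rangle\big]+o(1)=\mathbb E\big[\vartheta'(m_0)\,\pi_\theta(\nabla u\cdot\nabla_p\ell_\theta^0)\big]+o(1),$$

where the second equality uses (14). By (9), $\pi_s(\nabla u\cdot\nabla_p\ell_s^0)=\psi'v+\frac12\psi v'$. Finally, $\vartheta'(m_0)=-1/v(\theta)$ when $\theta$ lies in the support of $\psi$. This proves (23). ∎

## 5. Choice of the Temperature Weights

### 5.1 The Reciprocal Partition Function

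Let $\mu$ be uniform and $\omega=1/Z$. Write $Z=e^{N\Lambda}$, so that $\Lambda'=-U$ and $\Lambda''=v$. Given $m_0=m$, the density of $\beta_c$ on $J$ is proportional to $e^{-N(\beta m+\Lambda(\beta))}$. This density is strongly log-concave, so its variance is at most $C/N$. Hence

$$\beta_c-\theta=O(\delta),\qquad m_0-U(\beta_c)=O(\delta).\tag{24}$$

Laplace's method gives

$$Nv(s)\big(B(U(s))-s\big)\to-\frac{v'(s)}{2v(s)},\tag{25}$$

uniformly for $s$ in compact subsets of the interior of $J$.

Near the endpoints we need only one-sided bounds. For fixed $s_1<\beta_{\max}$ and $s_2>\beta_{\min}$,

$$b-\theta\ge-C/N\ \text{ if }\theta\le s_1,\qquad b-\theta\le C/N\ \text{ if }\theta\ge s_2.\tag{26}$$

The first bound is trivial when $\theta\le\beta_{\min}$, because $b\in J$. Otherwise, extend $J$ by one unit to the left. This can only lower the conditional mean, and Laplace's method applies uniformly on the extended interval. The second bound is symmetric.

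*Proof of Theorem 1(b).* Let $\nu$ be a weak limit point of the laws of $\theta$. By (24), it is supported in $J$ and is also the limit of the laws of $\beta_c$ along the same subsequence.

Suppose first that $\psi$ is supported in the interior of $J$. Then (25) gives $|\psi(\theta)(b-\theta)|\le C/N$, so $N\mathcal R(\psi)\to0$. Multiply (22) by $N$ and use (23) and (25). The terms containing $v'/v$ cancel, leaving

$$\int(\psi'-\lambda c\psi)\,d\nu=0.$$

So in the interior of $J$, the measure $\nu$ is a multiple of $e^{-\lambda\Phi}d\beta$.

It remains to exclude atoms at the endpoints. For each fixed $\psi$, (22) gives $\mathbb E[\psi(\theta)v(\theta)(b-\theta)]=O(1/N)$. Apply this to two nonnegative functions whose sum is at least one on $I=[-R-\frac12,R+\frac12]$. Choose one supported to the left of $\beta_{\max}$ and the other to the right of $\beta_{\min}$. With (26), this yields

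$$\mathbb E\big[\mathbf 1_I(\theta)\,|b-\theta|\big]\le C/N.$$

For any $\psi$ supported in $I$, (22) now gives $N|\mathcal I(\psi)|\le C\sup|\psi|$, with $C$ independent of $\psi$. By (23), $|\int\psi'\,d\nu|\le C\sup|\psi|$. The distributional derivative of $\nu$ is thus a finite measure, so $\nu$ has no atoms. This identifies $\nu$. The remaining assertion follows from (24). ∎

By (14), the position of a single particle converges in law to the position marginal of $\int\pi_\beta\,\nu(d\beta)$. This marginal determines $\nu$, by uniqueness of Laplace transforms. For $\lambda>0$, even the one-particle marginal therefore has a bias of order one.

*Proof of Theorem 1(c).* Choose a smooth $\chi$ with values in $[0,1]$ that equals one near $K$. Take its support in the interior of $J$, away from the zeros of $c$. Using (22) with $\psi=\chi/c$, together with (25), we find

$$h^2\,\mathbb E\chi(\theta)\le C/N+C\delta^2+Ch^3\big(\mathbb E\chi(\theta)\big)^{1/2}.$$

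By Lemma 6, $\mathbb E\chi(\theta)\le C(h^2+(Nh^2)^{-1})$. By (24) and Chebyshev's inequality, $\mathbb P(\beta_c\in K)\le\mathbb E\chi(\theta)+C\delta^2$. ∎

### 5.2 Fixed Points of the Learning Scheme

*Proof of Theorem 2(a).* Lemma 6 gives $\delta^2/h\le C\eta^2$. By (11) and (14), $\beta_c-b=O(\eta)$ for every $\mu$ and $\omega$. The first assertion then follows from (14) and (15).

For existence, consider the positive functions $\omega$ on $J$ that satisfy

$$\int\omega\,d\mu=1,\qquad\omega(\beta)\le e^{N\sup|u|\,|\beta-\beta'|}\,\omega(\beta')\quad\text{for all }\beta,\beta'\in J.$$

They form a compact convex subset of $C(J)$, which the map $\omega\mapsto z_\omega^{-1}/\int z_\omega^{-1}d\mu$ sends into itself. The invariant laws are tight and unique, and the kernel is continuous in the state and in $\omega$. The invariant law therefore depends continuously on $\omega$, and so does the map. Schauder's theorem gives an $\omega$ for which $\omega z_\omega$ is constant. The constant is one, because $\omega z_\omega\mu$ is a probability measure.

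At any fixed point $\beta_c$ has law $\mu$, and the pair $(m_0,U(\beta_c))$ is a coupling that gives the Wasserstein bound. ∎

*Proof of Theorem 2(b).* Put $\Gamma=N^{-1}\log(\omega Z)-h^2\Phi$. Differentiating $\log\omega=-\log z_\omega$ gives $(\log\omega)'(\beta)=N\,\mathbb E[m_0\mid\beta_c=\beta]$. For smooth $\psi$ supported in the interior of $J$, it follows that

$$-\int\psi'\,\Gamma\,d\mu=\mathbb E\big[\psi(\beta_c)\{m_0-U(\beta_c)-h^2c(\beta_c)\}\big].$$

Both $\beta_c-\theta$ and the expression in braces are $O(\eta)$, and $h^2\le\eta$. We may therefore replace $\psi(\beta_c)$ by $\psi(\theta)$, and $c(\beta_c)$ by $c(\theta)$, at a cost of at most $C\|\psi\|_{C^1}\eta^2$.

Where $\psi(\theta)\neq0$, the difference $m_0-U(\beta_c)$ equals $v(\theta)(\beta_c-\theta)$ up to $C(\beta_c-\theta)^2$. Conditioning on $q_0$ replaces $\beta_c$ by $b$ in the linear term, and we are left with the left side of (22). Hence

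$$\Big|\int\psi'\,\Gamma\,d\mu\Big|\le C\|\psi\|_{C^1}\big(\eta^2+\delta^2+h^3+h\delta\big)\le C\eta^2\sup|\psi'|,$$

where we used $h\delta\le h^3+\delta^2/h$. The derivatives $\psi'$ are exactly the smooth functions of mean zero with compact support in the interior of $J$. The claim follows by duality. ∎

### 5.3 The Adaptive Trajectory

*Proof of Theorem 2(c).* In this proof, implicit constants may depend on all parameters of the run. The vectors $y_n$ and $z_n$ are bounded above and away from zero, and $z_n-z_{n-1}=O(1/n)$. By (3), $\omega_{n+1}$ is a convex combination of $\omega_n$ and $(nt_nz_n)^{-1}$, with the coefficient of the latter bounded below. Hence $\omega_n=(nt_nz_n)^{-1}+O(1/n)$. At every node,

$$\log(nz_n)-\log((n-1)z_{n-1})=\frac{y_n}{nz_n}+O(n^{-2})=t_n\omega_ny_n+O(n^{-2}).$$

Summing over time, and then integrating against $\mu$, gives

$$\sum_{j\le n}t_j\omega_jy_j=\log n+O(1),\qquad\sum_{j\le n}t_j=\log n+O(1).\tag{27}$$

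The rest is the usual averaging argument of stochastic approximation. Let $X_j=(Q_j,P_j)$, and let $\mathsf T_\omega$ be the kernel of (2) with weight $\omega$. Consider the normalized occupation measures of $(\omega_j,X_j)$ with masses $t_j$. They are almost surely tight, because $t_j$ is of order $1/j$ and $P_j$ stays within a constant of an ergodic Gaussian autoregression.

Let $\chi$ be Lipschitz, and let $f$ be bounded and continuous. The sums $\sum_jt_j\chi(\omega_j)[f(X_{j+1})-\mathsf T_{\omega_j}f(X_j)]$ form an $L^2$-bounded martingale. The sums $\sum_jt_j\chi(\omega_j)[f(X_{j+1})-f(X_j)]$ are bounded, because $t_j\chi(\omega_j)$ has increments $O(j^{-2})$. Apply this to a countable determining family of pairs $(\chi,f)$. Almost surely, every limit point of the occupation measures is then a mixture, over $\omega$, of the invariant laws of $\mathsf T_\omega$.

Under such a mixture, $\beta_c$ has law $\mu$ by (27). Moreover $\|m_0-U(\beta_c)\|\le C\eta$, because the bound in part (a) is uniform in $\omega$. Energies per particle are bounded, so weak convergence implies convergence in $\mathcal W_2$. ∎

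## 6. Examples

### 6.1 Harmonic Oscillator

The first test system of [3] is not periodic and lies outside our assumptions. Still, $\nabla^3u=0$ there, so formula (4) gives $c=0$. This agrees with the known exactness of BAOAB for harmonic positions. A harmonic benchmark should therefore not be expected to reveal the effect described here.

### 6.2 Curie–Weiss Magnet

The second test system of [3], at zero field, has $d=1$, $u=-\cos q$ and $V=-\frac N2\langle u\rangle^2$. In terms of modified Bessel functions, $U=-I_1/I_0$. For $\beta>2$, let $s(\beta)$ be the positive solution of $s=\beta I_1(s)/I_0(s)$. The equilibrium magnetization is $M(\beta)=s(\beta)/\beta$, and $M'>0$.

**Corollary 8.** *Let $\mu$ be uniform, and let $\omega=1/Z$ for this model. Let $K\subset(\max(2,\beta_{\min}),\beta_{\max})$ be a compact interval that avoids the finitely many zeros of $c\circ s$. For all $N$ and $h\le h_0$,*

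$$\mathbb P\big(|m_0|\in M(K)\big)\le C_K\Big(h^2+\frac1{Nh^2}\Big).$$

For the exact dynamics, this probability tends to $\mu(K)$ as $N\to\infty$.

*Proof.* Let $\bar\beta$ be the conditional mean of $\beta_c$. Then $B(m)=-m\bar\beta$ and $B'(m)=-\bar\beta-Nm^2\operatorname{Var}(\beta_c\mid m)$. So (10) holds, and all of Sec. 4 applies.

The Gaussian representation

$$Z(\beta)=\Big(\frac N{2\pi\beta}\Big)^{1/2}\int_{\mathbb R}e^{-Ns^2/(2\beta)}\,(2\pi I_0(s))^N\,ds$$

and Laplace's method give $Z=A\,e^{N\Lambda}(1+O(1/N))$, locally uniformly on $(2,\infty)$. Here $A$ is smooth and positive, and $\Lambda'=M^2/2$, so that $\Lambda''>0$.

The conditional density of $\beta_c$ is log-concave on all of $J$, which controls its tails. A second application of Laplace's method then gives $\bar\beta=\beta+O(1/N)$ when $m_0=\mp M(\beta)$, uniformly for $\beta$ near $K$. For such $m_0$ we have $\theta=\pm s(\beta)$, and hence $|b-\theta|\le C/N$.

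The function $c$ is odd, by the symmetry $q\mapsto q+\pi$. The proof of Theorem 1(c) now applies with a cutoff $\chi$ supported near $s(K)\cup(-s(K))$. ∎

The Curie–Weiss experiments of [3] use, for instance, $40$ spins and a step of $0.1$. These values give $Nh^2=0.4$, so the collapse is not expected to be visible there.

## 7. Concluding Remarks

For the non-interacting systems considered here, the weights that flatten the histogram of the exact dynamics do so for the discrete scheme only when $Nh^2$ is small. When $h\to0$ and $Nh^3\to\infty$, the flattening weights are instead given, to leading order, by thermodynamic integration of the integrator's own mean energy $U+h^2c$. The fixed points of the learning scheme of [3] contain this correction automatically. Learning is therefore useful even when the partition function is known.

Three limitations remain. The bound in Theorem 1(c) does not tend to zero at fixed $h$, although we expect exponential decay in $N$. Theorem 2(c) controls a gain-weighted histogram of the adaptive run, and does not assert that the weights converge. Finally, the proofs use a one-particle Poisson equation and do not cover short-range interactions.
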